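# Stable subsystems of horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A full rank linear system of $m$ equations can be reduced to $m$ columns with little loss of stability. We determine how far a globally metrically regular Horizontal Linear Complementarity Problem, HLCP, with $m\ge2$ equations can be reduced by freezing complementary pairs. To retain regularity, $(e+o(1))\,m!$ pairs always suffice and are sometimes needed. To retain the modulus of regularity up to a factor depending only on the dimensions, no number of pairs depending only on $m$ suffices. If a further factor $\kappa^\theta$ may be lost, where $\kappa$ is the condition number and $\theta>0$ is fixed, the worst-case number is $m^{(1+1/\theta+o(1))m}$. These results limit any attempt to run Ralph's stable homotopy method on a subsystem chosen in advance. We also show that with two equations every stable homotopy path can need arbitrarily many pieces, and that, under the Strong Exponential Time Hypothesis, $m!$ is essentially the optimal dependence on $m$ for testing regularity.

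**Key words:** horizontal linear complementarity problem, global metric regularity, stable solution, homotopy method, complementary basis, Steinitz theorem, Helly number.

## 1 Introduction

Given $M,N\in\mathbb R^{m\times n}$ and $q\in\mathbb R^m$, with $m\ge2$, consider the HLCP
$$0=L(z)=Az+q,\qquad z\in\mathcal P=\{(x,y):0\le x\perp y\ge0\},\tag{1}$$
where $A=[M\ N]$. Its *modulus* $\gamma$ is the least constant such that
$$\operatorname{dist}(z\mid\mathcal P\cap L^{-1}(p))\le\gamma\|L(z)-p\|\quad\text{for all }z\in\mathcal P,\ p\in\mathbb R^m.$$
Norms are Euclidean unless marked otherwise. The problem is globally metrically regular, or simply *regular*, if $\gamma<\infty$. Its condition number is then $\kappa=\gamma\|A\|\ge1$. Neither quantity depends on $q$.

Ralph [15] solves a regular HLCP, from any $z^0\in\mathcal P$ with residual $p^0=L(z^0)$, by constructing a piecewise affine *homotopy path*
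$$z(0)=z^0,\qquad z(t)\in\mathcal P,\qquad L(z(t))=(1-t)p^0\qquad(0\le t\le1).\tag{2}$$
The path is stable: $\|z(t)-z^0\|\le t\gamma\|p^0\|$. Each direction is a locally shortest solution of
$$Ad=p,\qquad d\in T(z\mid\mathcal P),\tag{3}$$
where $z$ is the iterate, $p=-L(z)$, and $T$ denotes the tangent cone. All $n$ complementary pairs take part in this subproblem. The reason offered in [15, Example 1.1] is that a carelessly chosen basis can be badly conditioned.

For convex problems, a careful choice removes this difficulty. A full rank linear system with $n$ columns has a basis whose modulus is larger by a factor of at most $\sqrt{1+m(n-m)}$, see [7]. A regular system in nonnegative variables has $2m$ columns that lose a factor of at most $6m^2\sqrt n$. This follows from the quantitative Steinitz theorem of Bárány, Katchalski and Pach [2], in the form proved by Ivanov and Naszódi [10].

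One might therefore hope to improve the homotopy method by selecting a small set $S$ of pairs once and freezing the others. Freezing only changes $q$, so the resulting *subsystem* has a well defined modulus $\gamma_S$. We determine the limits of this improvement.

* The worst-case size of a smallest regular subsystem is $(e+o(1))\,m!$. If (3) is only required to be solvable at every $z$ for one given $p\ne0$, the worst-case size is exactly $\lfloor e\,m!\rfloor-1$ (Theorem 3.4). With ten equations, 9,864,100 pairs may be indispensable.
* For fixed $\theta>0$, the worst-case size needed for $\gamma_S\le C(m,n,\theta)\kappa^\theta\gamma$ is $m^{(1+1/\theta+o(1))m}$. For fixed $m$ it grows linearly in $1/\theta$ if $m=2$, and exponentially if $m\ge3$ (Theorem 4.6).

These statements concern subsystems that must serve at every point of $\mathcal P$. They do not assert that one run of the method moves so many pairs. A lower bound for a single run is given in §5.1.

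In dual form these are Helly-type questions for certain nonconvex sets; see [1] for a survey. The closest results we know, besides [2, 10], are those of Doignon [5] for integer points and of Deza and Frankl [4] for hypersurfaces. Their Helly numbers are, respectively, exponential and (for fixed degree) polynomial in the dimension. We borrow the familiar device, which shows Doignon's bound to be sharp, of cutting off points in convex position one at a time. We know of no earlier bounds on the size of regular or stable subsystems of HLCPs.

Section 2 translates regularity into a covering property. Sections 3 and 4 treat regular and stable subsystems respectively. Section 5 gives consequences for homotopy paths and for testing regularity. We begin with an example that has only two equations.

**Example 1.1** Let $K>8$ and $r\ge0$. Take $n=r+3$ pairs, numbered from $0$, with columns
$$M_0=-N_0=\binom01,\qquad M_j=\binom{2}{-K^{j-1}},\quad N_j=\binom{0}{-K^j}\quad(1\le j\le r),$$
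$$M_{r+1}=N_{r+1}=\binom{2}{-K^r},\qquad M_{r+2}=N_{r+2}=\binom{-1}{0}.$$
We verify in §4.3 that $\gamma\le\sqrt2$, while freezing any one of the pairs $1,\dots,r+1$ raises the modulus to at least $K/4$. Both $r$ and $K$ can be arbitrarily large.

## 2 The modulus of a subsystem

For real $a,b$ put
$$\phi(a,b)=\max\{0,\ \min(a,|b|),\ \min(b,|a|)\}.$$
Thus $\phi=0$ if $a,b\le0$, and $\phi=\min(|a|,|b|)$ otherwise. The function $\phi$ is positively homogeneous and $1$-Lipschitz in the maximum norm.

Identify pair $i$ with the linear functions $a_i(\mu)=M_i^T\mu$ and $b_i(\mu)=N_i^T\mu$ on $\mathbb R^m$. Its *value* at $\mu$ is $\phi_i(\mu)=\phi(a_i(\mu),b_i(\mu))$. The pair *covers* $\mu$ if its value is positive, that is, if one of its functions is positive and the other is nonzero. The same terms apply to pairs of affine functions. An *ordered pair* is either $(a_i,b_i)$ or $(b_i,a_i)$. Let
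$$\Phi(\mu)=\Big(\sum_i\phi_i(\mu)^2\Big)^{1/2}.$$

The next formula is a case of Mordukhovich's criterion [13]. We include a direct proof. It applies equally to a subsystem, with the sum taken over $S$.

**Lemma 2.1** *We have $1/\gamma=\min_{\|\mu\|=1}\Phi(\mu)$. In particular, (1) is regular if and only if its pairs cover every $\mu\ne0$.*

**Proof.** Given $\mu$, define $z^\mu\in\mathcal P$ as follows. Its $i$th pair is $(0,0)$ if $a_i(\mu),b_i(\mu)\le0$. Otherwise it is $(1,0)$ if $|a_i(\mu)|\le|b_i(\mu)|$, and $(0,1)$ if not. The Cauchy–Schwarz inequality gives
$$\mu^TAd\le\Phi(\mu)\|d\|\qquad\text{for }d\in T(z^\mu\mid\mathcal P).\tag{4}$$
Suppose $\gamma<\infty$ and $\|\mu\|=1$. For $t>0$ there is $d$ with $z^\mu+d\in\mathcal P$, $Ad=t\mu$ and $\|d\|\le\gamma t$. If $t$ is small then $d$ is tangent, so (4) gives $1\le\gamma\Phi(\mu)$.

Conversely, let $0<\sigma<\min_{\|\mu\|=1}\Phi(\mu)$. Given $\bar z\in\mathcal P$ and $p$, let $z$ minimize $\|L(z)-p\|+\sigma\|z-\bar z\|$ on $\mathcal P$. Suppose $L(z)\ne p$, and let $\mu$ be the unit vector along $p-L(z)$. In each pair that covers $\mu$, change one variable at speed $\phi_i(\mu)$ so as to increase $\mu^TAz$. Use the positive variable if there is one, and otherwise a variable with positive coefficient. This defines a tangent $d$ with $\|d\|=\Phi(\mu)$ and $\mu^TAd\ge\Phi(\mu)^2$. The objective decreases along $d$, a contradiction. Hence $L(z)=p$ and $\sigma\|z-\bar z\|\le\|L(\bar z)-p\|$. □

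**Remark.** By [15, Proposition 4.3], the homotopy method restricted to a regular subsystem $S$ produces directions with $\|d\|\le\gamma_S\|p\|$. By (4), no rule for choosing directions within $S$ has a better constant for all $z$ and $p$.

There is a similar criterion for a single right-hand side. It is a form of the standard M-stationarity condition.

**Lemma 2.2** *Let $p\ne0$. System (3) is solvable at every $z\in\mathcal P$ if and only if the pairs cover the hyperplane $\mu^Tp=1$.*

**Proof.** If a point $\mu$ of the hyperplane is uncovered, (4) shows that (3) has no solution at $z^\mu$.

Suppose (3) has no solution at $z$. The cone $A\,T(z\mid\mathcal P)$ is closed, being a finite union of polyhedra. Let $Ad$, with $d$ tangent, be a nearest point of it to $p$, and put $\mu=p-Ad\ne0$. Then $\mu^TAd=0$, so $\mu^Tp>0$. In each pair of $d$, either one component can move in both directions within the tangent cone, or each component can separately increase. Optimality gives $a_i(\mu)b_i(\mu)=0$ in the first case and $a_i(\mu),b_i(\mu)\le0$ in the second. Thus $\mu/\mu^Tp$ is uncovered. □

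Our examples will be finite families of pairs of affine functions of $\xi\in\mathbb R^{m-1}$. The *completion of radius $R>0$* of such a family is the HLCP obtained as follows. Add the $2m-2$ pairs $(c,c)$ with $c(\xi)=\pm\xi_j-R$. Then regard each function $\alpha+g^T\xi$ as the column $(\alpha,g)$, so that $\xi$ corresponds to $\mu=(1,\xi)$.

**Lemma 2.3** *The added pairs cover no point with $\|\xi\|_\infty\le R$. If at every point with $\|\xi\|_\infty\le2R$ some original pair has value at least $\delta>0$, then the modulus of the completion is bounded in terms of $m,R,\delta$ alone.*

**Proof.** The first claim is clear. Let $\mu=(\mu_0,\xi)$ lie on the boundary of the box $|\mu_0|\le1$, $\|\xi\|_\infty\le2R$. If $\mu_0=1$ then $\Phi(\mu)\ge\delta$. Otherwise $\Phi(\mu)\ge\|\xi\|_\infty-R\mu_0\ge R$. Apply homogeneity and Lemma 2.1. □

## 3 Regular subsystems

Define $f(0)=0$ and $f(k)=k(1+f(k-1))$. For $k\ge1$,
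$$f(k)=\sum_{j=1}^k\frac{k!}{(k-j)!}=\lfloor e\,k!\rfloor-1.$$

### 3.1 Selecting pairs

**Lemma 3.1** *If finitely many pairs cover an affine space $E$ of dimension $k-1$, then at most $f(k)$ of them do.*

**Proof.** Use induction, with $k=0$ denoting the empty set. Consider the ordered pairs $(a,b)$ for which $b$ is not identically zero on $E$. Their sets $\{a>0\}$ cover $E$. By Helly's theorem, applied to the complements, at most $k$ of these sets cover $E$. Select the corresponding pairs. Every point they leave uncovered lies in one of at most $k$ proper affine subspaces $E\cap\{b=0\}$. Each of these needs at most $f(k-1)$ further pairs. □

**Lemma 3.2** *Let $Y$ be a linear space of dimension $r\ge1$. If finitely many pairs of linear functions cover $Y\setminus\{0\}$, then at most $(1+1/r)f(r)$ of them do.*

**Proof.** Put $e_r=1+f(r-1)$, so that the claimed bound is $h_r=(r+1)e_r$. Put $h_0=0$ and use induction.

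Consider the ordered pairs in which neither function vanishes identically on $Y$. No point makes all their first functions negative, so by Gordan's theorem these functions are positively dependent. Take a minimal positively dependent subfamily $a_0,\dots,a_k$, with partners $b_0,\dots,b_k$. It has rank $k$, where $1\le k\le r$.

At any $\mu\in Y$, either all the $a_j$ vanish or one is positive. The nonzero points of the first kind need at most $h_{r-k}$ pairs. If $a_j(\mu)>0$, then either $(a_j,b_j)$ covers $\mu$ or a positive multiple of $\mu$ lies in $\{a_j=1,\ b_j=0\}$. This set is empty or has dimension $r-2$, so it needs at most $f(r-1)$ pairs. The total is at most $(k+1)e_r+h_{r-k}$.

Finally, for $1\le j<r$ we have $h_j=(j+1)e_j\le j(1+je_j)=je_{j+1}\le je_r$. Hence the total is at most $(r+1)e_r$. □

### 3.2 A family indexed by partial permutations

Let $k\ge2$ and $\lambda_j=(2k)^{k-j}$ for $1\le j\le k$. Let $V$ consist of the $k!$ permutations of $(\lambda_1,\dots,\lambda_k)$. It lies in the hyperplane $E=\{\xi\in\mathbb R^k:\sum\xi_i=\sum\lambda_i\}$.

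For every word $\pi=(\pi_1,\dots,\pi_j)$ of distinct indices from $\{1,\dots,k\}$, with $1\le j<k$, define
$$b_\pi(\xi)=\sum_{l=1}^j(\xi_{\pi_l}-\lambda_l),\qquad a_\pi(\xi)=\xi_{\pi_j}-2\lambda_{j+1}+\lambda_1\sum_{l=1}^{j-1}b_{(\pi_1,\dots,\pi_l)}(\xi).$$
Let $\mathcal H_k$ be the family of these $f(k)-k!$ pairs on $E$.

**Lemma 3.3** *The family $\mathcal H_k$ covers exactly $E\setminus V$. For each of its pairs there is an integer point of $\operatorname{conv}V\setminus V$ covered by that pair alone.*

**Proof.** Say that $\xi$ *follows* $\pi$ if $\xi_{\pi_l}=\lambda_l$ at every position $l$ of $\pi$.

Suppose an uncovered $\xi\in E$ follows a word $\pi$ of length $j-1$, where $1\le j<k$. Its remaining coordinates sum to more than $\lambda_j=2k\lambda_{j+1}$. So one of them, say $\xi_i$, exceeds $2\lambda_{j+1}$. Then $a_{\pi i}(\xi)>0$, which forces $b_{\pi i}(\xi)=0$, and $\xi$ follows $\pi i$. Starting from the empty word, we conclude that $\xi\in V$.

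Now fix a permutation $\rho$ and let $v_{\rho_l}=\lambda_l$. Let $w$ be either $v$, or the point obtained from $v$ by transferring one unit from coordinate $\rho_j$ to coordinate $\rho_{j+1}$, where $j<k$. Then $w$ is an integer point of $\operatorname{conv}V$, so every $b_\pi(w)$ is a nonpositive integer. Also
$$w_{\rho_l}>2\lambda_{l+1}\ge w_{\rho_{l+1}}\qquad(1\le l<k).\tag{5}$$
In particular, $w$ follows only prefixes of $\rho$.

Let $\pi'$ be $\pi$ without its last letter. If $w$ does not follow $\pi'$, the sum in $a_\pi(w)$ is at most $-1$, so $a_\pi(w)\le0$ and the pair does not cover $w$. If $w$ follows $\pi'$, then by (5), $a_\pi(w)>0$ exactly when $\pi$ is a prefix of $\rho$. Thus $\pi$ covers $w$ exactly when $\pi$ is a prefix of $\rho$ and $w$ follows $\pi'$ but not $\pi$. No word qualifies if $w=v$. Otherwise only $(\rho_1,\dots,\rho_j)$ does. □

For $v\in V$ put
$$h_v(\xi)=v^T\xi-\|v\|^2,\qquad c_v=h_v+\tfrac12.$$
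All points of $V$ have the same norm. Hence $h_v(v)=0$, and $h_v\le-1$ at every other integer point of $\operatorname{conv}V$. There is a constant $\delta=\delta(k)\in(0,\frac12]$ such that
$$\max\Big\{\max_{(a,b)\in\mathcal H_k}\phi(a(\xi),b(\xi)),\ \max_{v\in V}c_v(\xi)\Big\}\ge2\delta\qquad(\xi\in E).\tag{6}$$
Indeed, the left side is positive and piecewise affine with finitely many polyhedral pieces, so it attains a positive minimum.

**Theorem 3.4** *Let $m\ge2$.*

1. *For every regular HLCP with $m$ equations and every $p\ne0$, there is a subsystem of at most $f(m)$ pairs for which (3) is solvable at every $z$.*
2. *Every regular HLCP with $m$ equations has a regular subsystem of at most $(1+1/m)f(m)$ pairs.*
3. *There are a regular HLCP with $m$ equations and $f(m)+2m-2$ pairs, and a vector $p$, for which every subsystem with the property in Part 1 has at least $f(m)$ pairs. In particular, so does every regular subsystem.*

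**Proof.** Part 1 follows from Lemmas 2.1, 2.2 and 3.1, and Part 2 from Lemmas 2.1 and 3.2.

For Part 3, add the pairs $(c_v,c_v)$ to $\mathcal H_m$. Each of the resulting $f(m)$ pairs is the only one to cover some point of $\operatorname{conv}V$: use the point from Lemma 3.3, or $v$ itself. Identify $E$ with $\mathbb R^{m-1}$ by dropping a coordinate, and take the completion of radius $\lambda_1$. By (6) and Lemma 2.3 it is regular, and the added pairs cover none of these points. Apply Lemma 2.2 with $p=(1,0,\dots,0)$. □

## 4 Stable subsystems

Even for linear systems, discarding columns must cost a factor that depends on the dimensions. We allow any such factor.

**Definition 4.1** *For $\theta\ge0$, let $s(m,\theta)$ be the least $s$ with the following property, or $\infty$ if there is none. For each $n$ there is $C=C(m,n,\theta)$ such that every regular HLCP with $m$ equations and $n$ pairs has a subsystem with $|S|\le s$ and $\gamma_S\le C\kappa^\theta\gamma$.*

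For linear systems and systems in nonnegative variables, the corresponding numbers are $m$ and $2m$, even at $\theta=0$.

### 4.1 An upper bound

We replace the hyperplanes in the proof of Lemma 3.1 by slabs. Progress is measured by volume, as in cutting plane methods.

**Proposition 4.2** *Let $\theta>0$. Every regular HLCP has a subsystem with*
$$|S|\le4m^{2+(m-1)(1+1/\theta)},\qquad\gamma_S\le(32m\sqrt{mn})^{1+\theta}\kappa^\theta\gamma.$$
*If $m=2$, the same bound on $\gamma_S$ can be had with $|S|\le16+8/\theta$.*

**Proof.** Scale $A$ so that $\gamma=1/\sqrt n$. This changes neither $\kappa$ nor $\gamma_S/\gamma$. By Lemma 2.1, at each boundary point of $[-1,1]^m$ some pair has value at least $1$. Every column has $1$-norm at most $\Lambda=\sqrt{mn}\,\kappa$. Set
$$X=32m\Lambda,\qquad\epsilon=\frac1{16mX^\theta},\qquad\rho=\epsilon/\Lambda.$$

For each facet of the cube, identified with $[-1,1]^{m-1}$, we build a tree of nonempty convex sets with the facet as root. Call an ordered pair $(a,b)$ *relevant* to a node $R$ if $a\ge1$ and $|b|\ge1$ at some point of $R$. The sets $\{a\ge1\}$ of the relevant pairs cover $R$. By Helly's theorem at most $m$ of them do. Select these pairs, and let the children of $R$ be their nonempty sets $R\cap\{|b|\le\epsilon\}$. At any point of $R$ outside the children, a selected pair has value at least $\epsilon$.

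To bound the depth, write $R^+=R+[-\rho,\rho]^{m-1}$. A child $R'$ defined by $b$ satisfies $(R')^+\subset R^+\cap\{|b|\le2\epsilon\}$, while $b$ varies by at least $1/2$ on $R$. A hyperplane section of a convex body in $\mathbb R^{m-1}$ has area at most $m-1$ times the volume of the body divided by its width in the normal direction. (Compare the body with the cones joining the section to two points that are extreme in that direction.) Therefore
$$\operatorname{vol}(R')^+\le8m\epsilon\operatorname{vol}R^+=\tfrac12X^{-\theta}\operatorname{vol}R^+.\tag{7}$$
Every node has $\operatorname{vol}R^+\ge(2\rho)^{m-1}$. Even without the factor $\frac12$ in (7), a node of depth $D$ must then satisfy
$$X^{\theta D}\le(1+1/\rho)^{m-1}\le(2/\rho)^{m-1}=X^{(1+\theta)(m-1)}.$$
So the tree has depth $D\le(m-1)(1+1/\theta)$, and it selects at most $2m^{D+1}$ pairs.

Let $S$ contain the pairs selected for all $2m$ facets. At every boundary point of the cube some pair of $S$ has value at least $\epsilon$. Thus $\gamma_S\le\sqrt m/\epsilon=\sqrt{mn}\,\gamma/\epsilon$, which gives the first assertion.

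For $m=2$ the nodes are intervals, and we modify the tree. Each set $R\cap\{a\ge1\}$ is an initial segment if $a$ is nonincreasing, and a final segment otherwise. Call $R$ *one-sided* if its relevant pairs are all of one of these two types. Then one pair suffices, and its child is again one-sided.

If $R$ is not one-sided, select relevant pairs with the largest initial segment $I_1$ and the largest final segment $I_2$. These segments cover $R$. Let $J_i=R\cap\{|b_i|\le\epsilon\}$. If $J_1$ meets $J_2$, use the single child $J_1\cup J_2$; the factor $\frac12$ in (7) pays for the union. Otherwise use the children $J_1\setminus I_2$ and $J_2\setminus I_1$, which are one-sided. In both cases a selected pair has value at least $\epsilon$ at each point outside the children. Each level now selects at most two pairs, so $|S|\le8(D+1)\le16+8/\theta$. □

### 4.2 A lower bound for many equations

Our examples depend on a large parameter $K$, and constants in $O(\cdot)$ are independent of $K$. A *witness* for a pair is a point $\mu=(1,\xi)$, or simply $\xi$, at which all other pairs have value $O(1/K)$.

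**Lemma 4.3** *Suppose that for all large $K$ there is an HLCP, of dimensions $m,n$ independent of $K$, with $\gamma=O(1)$ and $\|A\|=O(K^\alpha)$, in which $s$ pairs have witnesses. Then $s(m,\theta)\ge s$ whenever $\alpha\theta<1$.*

**Proof.** If $S$ omits a pair that has a witness, then $1/\gamma_S=O(1/K)$ by Lemma 2.1. On the other hand $\kappa^\theta\gamma=O(K^{\alpha\theta})$. □

We use a case of Horn's theorem [8]: *any $\ell$ positive numbers with product $1$ are the singular values of a real lower triangular $\ell\times\ell$ matrix with unit diagonal.* See [11] for a construction of this real form. Such a matrix can be close to one of much lower rank. This lets us make $\ell$ successive choices from $V$ with fewer than $\ell$ blocks of coordinates.

**Proposition 4.4** *Let $\theta>0$, and let the integers $k\ge2$ and $\ell>r\ge1$ satisfy $\ell/r<1+1/\theta$. If $m\ge1+r(k-1)+2\ell$, then $s(m,\theta)\ge(k!)^\ell$.*

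**Proof.** Put $Q=K^{(\ell-r)/r}$. Let $W$ be unit lower triangular, with $r$ singular values equal to $Q$ and $\ell-r$ equal to $1/K$. Truncating its singular value decomposition gives $G\in\mathbb R^{\ell\times r}$ and $H\in\mathbb R^{r\times\ell}$ with
$$\|G\|=Q,\qquad\|H\|=1,\qquad\|W-GH\|=1/K.\tag{8}$$
Identify $E$ affinely with $\mathbb R^{k-1}$, and choose distinct unit vectors $\omega_v\in\mathbb R^2$ for $v\in V$. Our coordinates are $\xi_1,\dots,\xi_r\in\mathbb R^{k-1}$ and $\zeta_1,\dots,\zeta_\ell\in\mathbb R^2$. Any further coordinates of $\mathbb R^{m-1}$ are unused, and are zero at the witnesses.

For a word $u\in V^j$, $0\le j\le\ell$, define
$$g_u=BQ\sum_{i=1}^j(\omega_{u_i}^T\zeta_i-1),\qquad X_u=\sum_{l=1}^rG_{j+1,l}\,\xi_l-\sum_{i=1}^jW_{j+1,i}\,u_i,$$
the latter only for $j<\ell$. The constant $B>0$ is chosen below. To each word $u$ of length less than $\ell$ attach the pairs
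$$(a\circ X_u+g_u,\ b\circ X_u+g_u),\qquad(a,b)\in\mathcal H_k,\tag{9}$$
$$(c_v\circ X_u+g_u,\ g_{uv}),\qquad v\in V.\tag{10}$$
To each word $u$ of length $\ell$ attach $(1+g_u,1+g_u)$. All coefficients are $O(Q)$.

At every point some pair has value at least $\delta$. To see this, take a longest word $u$ with $|g_u|\le\delta$; the empty word satisfies this inequality. If $u$ has length $\ell$, then $1+g_u\ge\delta$. Otherwise apply (6) at $X_u$. Either a pair (9) has value at least $\delta$, or $c_v\circ X_u+g_u\ge\delta$ for some $v$. In the second case (10) has value at least $\delta$, because $|g_{uv}|>\delta$.

For $w\in V^\ell$ consider the point
$$\xi_l=\sum_{i=1}^\ell H_{li}w_i,\qquad\zeta_i=\omega_{w_i}.$$
These points are bounded independently of $K$ and $B$. We show that this one is a witness for the pair attached to $w$.

If $u$ is a prefix of $w$ of length $j<\ell$, then $g_u=0$. By (8) and the triangular form of $W$, we have $X_u=w_{j+1}+O(1/K)$. Since $\mathcal H_k$ does not cover $V$, the pairs (9) have value $O(1/K)$. In (10), either $v=w_{j+1}$ and $g_{uv}=0$, or both functions are negative for large $K$.

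If $u$ is not a prefix of $w$, then $g_u\le-\beta BQ$, where $\beta=\min_{v\ne v'}(1-\omega_v^T\omega_{v'})>0$. Moreover, when $u$ has length less than $\ell$, we have $g_{uv}\le g_u$ and $X_u=O(Q)$, with a constant independent of $B$. So a sufficiently large fixed $B$ makes all functions attached to $u$ negative.

Take a completion whose radius is fixed and exceeds the norms of all these witnesses. Lemmas 2.3 and 4.3, with $\alpha=\ell/r-1$, finish the proof. □

### 4.3 Lower bounds for a fixed number of equations

We first verify Example 1.1. Let $\mu=(\mu_0,\xi)$ lie on the boundary of $[-1,1]^2$. If $|\xi|=1$, pair $0$ has value $1$. If $\mu_0=-1$, so does pair $r+2$. If $\mu_0=1$, pair $j\in\{1,\dots,r\}$ has value at least $1$ for $K^{-j}\le\xi\le K^{1-j}$, and pair $r+1$ does for $\xi\le K^{-r}$. Hence $\gamma\le\sqrt2$.

At $\mu^j=(1,2K^{-j})$, where $1\le j\le r+1$, we have
$$a_i,b_i\le0\quad(i>j),\qquad b_i=-2K^{i-j}\quad(0\le i\le r),\qquad\sum_{i<j}|b_i|\le4/K.\tag{11}$$
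Thus $\mu^j$ is a witness for pair $j$, and $\gamma_S\ge K/4$ if $j\notin S$. Since $\|A\|=O(K^r)$, Lemma 4.3 with $r=\lceil1/\theta\rceil-1$ gives
$$s(2,\theta)\ge\lceil1/\theta\rceil\qquad(\theta>0).\tag{12}$$

With a third equation, this chain of scales can be made to branch.

**Proposition 4.5** *If $m\ge3$ and $\theta>0$, then $s(m,\theta)\ge((m-1)!)^{\lceil1/\theta\rceil}$.*

**Proof.** Let $k=m-1$. Identify $E$ affinely with $\mathbb R^{k-1}$ so that $V$ lies in the ball of radius $1/4$ about the origin. Use coordinates $(\xi,\eta)\in\mathbb R^{k-1}\times\mathbb R$. For an affine function $a(\xi)$ write $\tilde a=a(\xi)+\delta\eta$, and let $\tilde{\mathcal H}$ be the family obtained in this way from $\mathcal H_k$.

Choose $B>0$ so that all functions in $\tilde{\mathcal H}$, and all $\tilde c_v$ and $\tilde h_v$, are at most $-(1+\|\xi\|)$ on
$$U=\{(\xi,\eta):\eta\le-B(1+\|\xi\|)\}.$$
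For $v\in V$ and $K\ge2$ define the affine bijection
$$\Theta_v(\xi,\eta)=K\big(\xi-v,\ 4B\tilde h_v(\xi,\eta)\big).$$
It sends $(v,0)$ to the origin. It maps $U$ into $U$, because $1+K\|\xi-v\|\le K(1+\|\xi\|)$. For $v'\ne v$, there is a neighbourhood of $(v',0)$, independent of $K$, on which $\tilde h_v\le-1/2$ and $\|\xi-v\|\le1$. The map $\Theta_v$ sends this neighbourhood into $U$ as well.

Define
$$\mathcal G_0=\tilde{\mathcal H}\cup\{(\tilde c_v,\tilde c_v):v\in V\},$$
$$\mathcal G_{r+1}=\tilde{\mathcal H}\cup\{(\tilde c_v,4BK\tilde h_v):v\in V\}\cup\bigcup_{v\in V}\mathcal G_r\circ\Theta_v.$$
Call $(\tilde c_v,4BK\tilde h_v)$ the *gate* of $v$. We claim:

(a) the functions in $\mathcal G_r$ have coefficients $O(K^r)$ and are nonpositive on $U$;

(b) at every point with $|\eta|\le1$, some pair of $\mathcal G_r$ has value at least $\delta$;

(c) $(k!)^{r+1}$ pairs of $\mathcal G_r$ have witnesses within $O(1/K)$ of $V\times\{0\}$.

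For $r=0$, use (6) and the witnesses $(v,0)$. Assume the claims for $r$. Claim (a) for $r+1$ follows from $\Theta_v(U)\subset U$.

For (b), inequality (6) shows that either a pair of $\tilde{\mathcal H}$ suffices or some $\tilde c_v\ge\delta$. In the second case the gate of $v$ suffices, unless $|4BK\tilde h_v|<1$. Then $\Theta_v$ takes the point into the slab $|\eta|\le1$, and a pair of $\mathcal G_r\circ\Theta_v$ suffices.

For (c), let $w'$ be one of the witnesses for $\mathcal G_r$, and put $w=\Theta_v^{-1}(w')=(v,0)+O(1/K)$. The pairs of $\tilde{\mathcal H}$ have value $O(1/K)$ at $w$. So does the gate of $v$, since its second function equals the last coordinate of $w'$. For $v'\ne v$ and large $K$, both functions of the gate of $v'$ are nonpositive at $w$, and $\Theta_{v'}(w)\in U$. So that gate and all of $\mathcal G_r\circ\Theta_{v'}$ have value zero. Hence $w$ is a witness for the corresponding pair of $\mathcal G_r\circ\Theta_v$.

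Take the completion of $\mathcal G_r$ of radius $1/2$, and apply Lemmas 2.3 and 4.3 with $\alpha=r=\lceil1/\theta\rceil-1$. □

We can now state the main result of this section.

**Theorem 4.6**

1. *For each fixed $\theta>0$, $s(m,\theta)=m^{(1+1/\theta+o(1))m}$ as $m\to\infty$.*
2. *For $\theta>0$, $\lceil1/\theta\rceil\le s(2,\theta)\le16+8/\theta$.*
3. *For $m\ge3$ and $\theta>0$, $((m-1)!)^{\lceil1/\theta\rceil}\le s(m,\theta)\le4m^{2+(m-1)(1+1/\theta)}$.*
4. *For every $m\ge2$, $s(m,0)=\infty$.*

**Proof.** The upper bounds are Proposition 4.2. For Part 1, fix $\ell$ and $r$ in Proposition 4.4 and take $k=1+\lfloor(m-1-2\ell)/r\rfloor$. Then $\log s(m,\theta)\ge(\ell/r-o(1))\,m\log m$, and $\ell/r$ can be arbitrarily close to $1+1/\theta$. The lower bounds in Parts 2 and 3 are (12) and Proposition 4.5. Since $\kappa\ge1$, we have $s(m,0)\ge s(m,\theta)$ for every $\theta>0$, which gives Part 4. □

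## 5 Consequences for homotopy methods

### 5.1 The number of pieces of a stable path

Without a stability requirement, the number of pieces needed in (2) is bounded in terms of $m$ alone. This fails for stable paths, however their directions are chosen.

**Proposition 5.1**

1. *Every regular HLCP has, from every $z^0\in\mathcal P$, a path (2) that moves at most $f(m)$ pairs and has at most $2^{f(m)}$ affine pieces.*
2. *For every $n\ge3$ and $C\ge1$ there are a regular HLCP with two equations and $n$ pairs, and a point $z^0\in\mathcal P$, with the following properties. Some path (2) has one piece. Every piecewise affine path (2) with $\|z(t)-z^0\|\le Ct\gamma\|p^0\|$ for all $t$ moves at least $n-3$ pairs and has at least $n-2$ pieces.*

**Proof.** 1. We may assume $p^0\ne0$. Work in the subsystem given by Theorem 3.4, Part 1, for $p=-p^0$. Its complementarity set is a union of at most $2^{f(m)}$ convex branches. While $t<1$, solvability of (3) gives a branch through the current point in which $t$ can increase. Move straight to a point of that branch maximizing $t\le1$ subject to $L(z)=(1-t)p^0$. No branch is used twice.

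2\. Use Example 1.1 with $r=n-3$ and $K=12C$. Let $y_j^0=K^{-2j}$ for $1\le j\le r$, with all other variables zero. Choose $q$ so that $p^0=(-1,0)$. Setting $x_{r+1}=t/2$ and $x_0=K^rt/2$ gives a path with one piece.

A path satisfying the stability bound has $\|z(t)-z^0\|\le Kt/8$. Let $t_j=K^{1-2j}$ for $1\le j\le r$. At time $t_j$ this bound gives $y_i>0$, and hence $x_i=0$, for $1\le i<j$.

Suppose also that $x_j(t_j)=0$. Multiply $A(z(t_j)-z^0)=(t_j,0)$ by $\mu^j$ and use (11). The pairs $i<j$ contribute at most $(4/K)(Kt_j/8)=t_j/2$. The remaining pairs contribute at most
$$\sum_{i=j}^r2K^{i-j}y_i^0\le4K^{-2j}<t_j/2.$$
The total is less than $t_j$, a contradiction.

Thus $x_j(t_j)>0$, whereas $y_j>0$ at time $0$ and at every $t_l$ with $l>j$. So each of the pairs $1,\dots,r$ moves, and no two of the points $z(0),z(t_r),\dots,z(t_1)$ are joined by a segment in $\mathcal P$. □

### 5.2 Testing regularity

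For a standard linear complementarity problem, regularity is the $P$-matrix property [6]. This is co-NP-complete [3], but can be checked with $2^m$ determinants. For (1) the corresponding quantity is $m!$. By contrast, several stationarity tests for general piecewise affine functions are W[1]-hard in the dimension [16].

The Strong Exponential Time Hypothesis, SETH [9], states that for every $\epsilon>0$ there is $w$ such that $w$-SAT in $\nu$ variables cannot be decided in time $O(2^{(1-\epsilon)\nu})$. Our reduction uses the standard ideas of grouping variables [14] and encoding choices by permutations [12].

**Theorem 5.2** *For rational data of length $\mathcal L$, regularity can be decided in time $m!\,\mathcal L^{O(1)}$. Under SETH, it cannot be decided in time $(m!)^{1-\epsilon}\mathcal L^{O(1)}$ for any $\epsilon>0$.*

**Proof.** By Lemma 2.1, it suffices to test whether the pairs cover the $2m$ hyperplanes $\mu_j=\pm1$. Follow the proof of Lemma 3.1. On each affine space, test by linear programming the system $a\le0$, taken over the ordered pairs with $b\not\equiv0$ there. A solution is an uncovered point. If there is none, delete inequalities to obtain a minimal infeasible subsystem, and recurse on its sets $b=0$. In all, $O(m\cdot m!)$ spaces are visited. Each is defined by one equation $\mu_j=\pm1$ and columns of the input, so each takes polynomial time.

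Now suppose there is an algorithm with time $O((m!)^{1-\epsilon}\mathcal L^\alpha)$, where $0<\epsilon<1$ and $\alpha\ge1$. Given $w$, fix an integer $r\ge4\alpha w/\epsilon$. Split the $\nu$ variables of a $w$-SAT formula, without repeated clauses, into $r$ nearly equal groups. Let $k$ be least with $k!\ge2^{\lceil\nu/r\rceil}$. Then $k=o(\nu)$ and $k!=2^{(1+o(1))\nu/r}$. Map $V$ onto the truth assignments of each group.

Place a copy of $\mathcal H_k$ on each factor of $E^r$. These pairs leave exactly $V^r$ uncovered. For each clause, involving groups $J$ say, and each $(v_j)_{j\in J}$ that violates it, add the pair $(c,c)$ with
$$c=\tfrac12+\sum_{j\in J}h_{v_j}(\xi_j).$$
Within $V^r$, this pair covers exactly the points with $\xi_j=v_j$ for all $j\in J$. Drop one coordinate of each factor and take the completion of radius $\lambda_1$. By Lemmas 2.1 and 2.3 and compactness, it is regular exactly when the formula is unsatisfiable.

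Here $m=r(k-1)+1$, so $m!\le r^{rk}(k!)^r=2^{(1+o(1))\nu}$. The data can be written down in time $2^{(w/r+o(1))\nu}$. Thus $w$-SAT can be decided in time $2^{(1-3\epsilon/4+o(1))\nu}$ for every $w$, contrary to SETH. □

### 5.3 A summary

For regular systems of $m\ge2$ equations, the worst-case numbers of columns or pairs that must be retained are as follows. Factors depending only on $m,n,\theta$ are ignored in the modulus.

| Requirement | Linear | Nonnegative | HLCP |
|---|---|---|---|
| Regularity | $m$ | $2m$ | $(e+o(1))\,m!$ |
| Modulus $\kappa^\theta\gamma$, fixed $\theta>0$ | $m$ | $2m$ | $m^{(1+1/\theta+o(1))m}$ |
| Modulus $\gamma$ | $m$ | $2m$ | unbounded |

Two questions remain open. The exact worst-case size of a smallest regular subsystem is determined here only to within the factor $1+1/m$. We also do not know whether the bound of $f(m)$ pairs in Proposition 5.1, where the subsystem may depend on the starting point, can be reduced to $2^{O(m)}$.
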